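# A SHARP STABILITY THEOREM FOR YAKUBOVICH'S S-LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $q$ be quadratic functions, with $q$ positive somewhere. Yakubovich's s-Lemma provides a multiplier $\xi\ge0$ with $f-\xi q\ge0$ when the implication $q(x)\ge0\Rightarrow f(x)\ge0$ has no exceptions. We show that if the exceptions have measure $\varepsilon$, then $\xi$ can be chosen so that the negative part of $f-\xi q$ has small mean. Relative to a norm of $f$, this mean is $O(\varepsilon)$ for quadratic forms under the uniform measure on the sphere. For a centred Gaussian measure of full support on a separable Hilbert space, it is $O(\varepsilon\log(e/\varepsilon))$ if $f$ and $q$ have no linear terms, and $O(1/\sqrt{\log(e/\varepsilon)})$ in general. The constants depend neither on the dimension nor on $q$, and all three rates are optimal.

**Key words.** s-Lemma, stability, Gaussian measure, small-ball probability.

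## 1. Introduction

A function $f$ is *copositive* with $q$ if it is nonnegative on $\{q\ge0\}$. For quadratic functions, this property is certified by a single number.

**Theorem 1.1 (s-Lemma, [19]).** *Let $f,q$ be quadratic functions on $\mathbb R^n$, with $q$ positive somewhere. Then $f$ is copositive with $q$ exactly when $f-\xi q\ge0$ on $\mathbb R^n$ for some $\xi\ge0$.*

The history of this result is surveyed by Pólik and Terlaky [15]. Hauser [9] derived it, also in Hilbert space, from the spherical convexity of parabolas. Other extensions treat equality constraints [18], two constraints under a definiteness or convexity condition [16, 17], and topological certificates for three quadratic inequalities [5]. The approximate s-Lemma of Ben-Tal, Nemirovski and Roos [4] bounds the loss caused by using multipliers for several constraints. These results all concern implications that hold at every point.

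Here we ask what remains of Theorem 1.1 when the implication holds only at most points. This is the information that simulation or sampling provides. For a probability measure $\mu$, define

$$
\varepsilon:=\mu\{q\ge0,\ f<0\},\qquad 
\Delta:=\min_{\xi\ge0}\int(f-\xi q)_-\,d\mu ,
$$

where $t_\pm=\max(\pm t,0)$. In the settings below $\int q_+\,d\mu>0$, so the minimum is attained, because

$$
(f-\xi q)_-\ge \xi q_+-|f|. \tag{1.1}
$$

Theorem 1.1 says that $\Delta$ vanishes when $\varepsilon$ does. We find the optimal bounds on $\Delta$ in terms of $\varepsilon$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.2.** *Let $f,q$ be quadratic forms on $\mathbb R^n$, with $q$ positive somewhere, and let $\mu$ be the uniform probability measure on the unit sphere. Then*

$$
\Delta\le C\,\varepsilon\,\max_{|x|=1}|f(x)|.
$$

**Theorem 1.3.** *Let $\mu$ be a centred Gaussian measure of full support on a real separable Hilbert space. Let $f,q$ be continuous quadratic functions, with $q$ positive somewhere.*

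*i) If $f$ and $q$ have no linear terms, then $\Delta\le C\,\|f\|_{L^2(\mu)}\,\varepsilon\log(e/\varepsilon)$.*

*ii) In general, $\Delta\le C\,\|f\|_{L^2(\mu)}\big/\sqrt{\log(e/\varepsilon)}$.*

*Both bounds are read as $0$ when $\varepsilon=0$.*

Examples in dimensions one and two show that none of the three rates can be improved (Proposition 4.1). The bounds do not deteriorate when $q$ is only barely positive. The case $\varepsilon=0$ of Theorem 1.3 ii) contains Theorem 1.1 and the separable case of [9, Theorem 4.2]. We know of no earlier dimension-free estimate of this kind. We make no attempt to optimize the constants.

Homogenization extends the linear rate to all quadratic functions $f,q$ on $\mathbb R^n$ with $q$ positive somewhere. If $\mu$ is the Cauchy measure, with density proportional to $(1+|x|^2)^{-(n+1)/2}$, then Theorem 1.2 in $\mathbb R^{n+1}$ reads

$$
\min_{\xi\ge0}\int\frac{(f-\xi q)_-}{1+|x|^2}\,d\mu\ \le\ C\,\mu\{q\ge0,\ f<0\}\,\sup_x\frac{|f(x)|}{1+|x|^2}.
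$$

The usual proofs of Theorem 1.1 show that the absence of a multiplier produces one exceptional point. A neighbourhood of that point can have measure exponentially small in $n$, so a different argument is needed. We apply classical convexity theorems to random sections of bounded dimension, and we choose the multiplier by an exponential change of measure.

Several ingredients are borrowed. The convexity theorems are due to Dines [8] and Brickman [6], so we do not obtain an independent proof of Theorem 1.1. Combining a change of measure with a local estimate is the method of sharp large deviations [2, 14]. Fourth-moment bounds such as (2.2) below were applied to semidefinite relaxations by He, Luo, Nie and Zhang [10]. The nearest relative of our Lemma 2.1 is the work of Barvinok and Rudelson [3], who prove that several quadratic forms simultaneously attain their Gaussian means under a smallness condition on the matrices. For two forms we need no such condition, and we obtain a uniform lower bound on the density.

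We use the following notation. A quadratic function $u(x)=a+\ell^Tx+x^TAx$, with $A$ symmetric, is *even* if $\ell=0$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to a standard Gaussian vector $X$ in $\mathbb R^n$. We identify $u$ with $u(X)$, write $\|u\|=(\mathbb Eu^2)^{1/2}$, and call $u$ *centred* if $\mathbb Eu=0$. With $\|\cdot\|_F$ the Frobenius norm,

$$
\operatorname{Var}u=|\ell|^2+2\|A\|_F^2,\qquad \mathbb E|\nabla u|^2\le2\operatorname{Var}u .
$$

## 2. Convexity and Small-Ball Probabilities

We use four known results.

- The image of $\mathbb R^d$ under a pair of quadratic forms is convex (Dines [8]).
- If $d\ge3$, the image of the unit sphere of $\mathbb R^d$ under such a pair is convex (Brickman [6]).
- For quadratic $u$ and $p\ge2$, we have $(\mathbb E|u|^p)^{1/p}\le(p-1)\|u\|$ (hypercontractivity [11, Theorem 5.10]).
- For closed $S\subseteq\mathbb R^n$ and $R>0$, we have $\mathbb P(X\in S)\,\mathbb P(\operatorname{dist}(X,S)>R)\le e^{-R^2/4}$ (Gaussian concentration [13]).

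Hypercontractivity, the exponential series and Hölder's inequality $\mathbb Eu^2\le(\mathbb E|u|)^{2/3}(\mathbb Eu^4)^{1/3}$ give, for quadratic $u\ne0$,

$$
\mathbb E\exp\frac{|u|}{6\|u\|}\le2,\qquad \|u\|\le9\,\mathbb E|u|. \tag{2.1}
$$

Put $\rho=1/36$. If $u$ is centred and $\|u\|=1$, then $2\rho\le\mathbb Eu_+\le\rho+\mathbb P(u\ge\rho)^{1/2}$. Hence

$$
\mathbb P(u\ge\rho)\ge\rho^2. \tag{2.2}
$$

Call $U=(U_1,U_2)$ a *normalized pair* if $U_1,U_2$ are centred quadratic functions that are orthonormal in $L^2$. Our first lemma turns Brickman's theorem into a density bound.

**Lemma 2.1.** *Let $U$ be a normalized pair of even functions. Then $\mathbb P(U\in S)\ge c\operatorname{area}(S)$ for every Borel subset $S$ of the disc $\{|y|\le\rho/2\}$.*

*Proof.* Let $X_1,X_2,\dots$ be independent copies of $X$, and let $T$ be the convex hull of $U(X_1),U(X_2),U(X_3)$. Fix $y$ in the disc and put $w_j=U(X_j)-y$. By (2.2), $w_j$ lies in any given open half-plane bounded by a line through $0$ with probability at least $\rho^2$.

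If $0\notin\operatorname{conv}\{w_1,\dots,w_N\}$, then some $j$ satisfies $w_j\neq0$ and $\det(w_j,w_i)\ge0$ for all $i\le N$. This has probability at most $N(1-\rho^2)^{N-1}$, which is below $1/2$ for a suitable absolute $N$. By Carathéodory's theorem and a union bound over triples, there is an absolute $p>0$ with

$$
\mathbb P(y\in T)\ge2p\qquad(|y|\le\rho/2). \tag{2.3}
$$

Write $U_i(x)=x^TA_ix-\operatorname{tr}A_i$. For $\theta$ in the unit sphere $S^2\subset\mathbb R^3$, define

$$
G(\theta):=U(\theta_1X_1+\theta_2X_2+\theta_3X_3)=(\theta^TM_1\theta,\ \theta^TM_2\theta),
$$

where $(M_i)_{jk}=X_j^TA_iX_k-\delta_{jk}\operatorname{tr}A_i$. By Brickman's theorem, $G(S^2)\supseteq T$.

We have $\mathbb E\|M_i\|_F^2=6$. The event $\Omega=\{\|M_1\|_F^2+\|M_2\|_F^2\le12/p\}$ therefore has probability at least $1-p$. On $\Omega$ the Jacobian of $G$ is at most $4\|M_1\|_F\|M_2\|_F\le24/p$, and so

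$$
\operatorname{area}(S\cap T)\le\frac{24}{p}\operatorname{area}\big(G^{-1}(S)\big).
$$

Multiply by $\mathbf 1_\Omega$ and take expectations. By (2.3), the left side gives at least $p\operatorname{area}(S)$. Each $G(\theta)$ has the law of $U$, so the right side gives at most $(96\pi/p)\,\mathbb P(U\in S)$. ∎

The last step is the averaging argument behind the Kac–Rice formula [1].

**Lemma 2.2.** *Let $u,w$ be centred even quadratic functions, and let $l$ be a linear combination of them. Then*

$$
\mathbb P\big(|u|\le\tfrac12,\ |w|\le\tfrac12,\ l\ge0\big)\ge\frac{c}{(1+\|u\|)(1+\|w\|)}.
$$

*Proof.* After adding Gaussian coordinates if necessary, write $(u,w)^T=BU$, where $U$ is a normalized pair of even functions and $B$ is a $2\times2$ matrix. The ellipse $\{y:|y|^2+|By|^2\le\rho^2/4\}$ has area $c\det(I+BB^T)^{-1/2}$, and

$$
\det(I+BB^T)\le(1+\|u\|^2)(1+\|w\|^2).
$$

The three conditions hold when $U$ lies in a suitable half of this ellipse. Apply Lemma 2.1 to that half. ∎

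We also need an upper bound for a single function.

**Lemma 2.3.** *Let $Y=\sum_{j=1}^n\kappa_j(g_j^2-1)$, where the $g_j$ are independent standard Gaussians and all $\kappa_j>-1/2$. Put $\sigma=\|Y\|$. Then every interval $J\subset[-1,\infty)$ of length one satisfies $\mathbb P(Y\in J)\le C/(1+\sigma)$.*

*Proof.* We may assume that $\sigma\ge16$ and $|\kappa_1|\ge|\kappa_2|\ge\cdots$. Call a nonzero sum of this type *flat* if no coefficient exceeds a quarter of its norm in absolute value.

Suppose first that $Y$ is flat. Since $\sigma^2=2\sum\kappa_j^2$, concavity of the logarithm shows that the characteristic function $\varphi$ of $Y$ satisfies

$$
|\varphi(t)|=\prod_j(1+4\kappa_j^2t^2)^{-1/4}\le(1+\sigma^2t^2/4)^{-2}.
$$

Logarithmic differentiation gives $|\varphi'(t)|\le\sigma^2|t||\varphi(t)|$. By Fourier inversion, the density $p_Y$ obeys

$$
p_Y(y)\le C\min(1/\sigma,\ 1/|y|). \tag{2.4}
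$$

This proves the lemma for flat $Y$. Note that (2.4) holds for flat sums of any norm.

Otherwise $|\kappa_1|>\sigma/4\ge4$, so $\kappa_1$ is positive, and it suffices to prove the bound $C/\kappa_1$. For $\kappa>0$, the density of $\kappa g_j^2$ at $y>0$ is at most $1/y$. Conditioning on the other variables gives

$$
\mathbb P(Y\in J,\ \kappa_jg_j^2\ge\kappa_1/4)\le4/\kappa_1\qquad\text{whenever }\kappa_j>0. \tag{2.5}
$$

It remains to treat the event $\Omega=\{Y\in J,\ g_1^2<1/4\}$. Put $Y_1=Y-\kappa_1(g_1^2-1)$ and $\tau=\|Y_1\|$. On $\Omega$ we have $Y_1\ge\kappa_1/2$, and $Y_1$ lies in a unit interval determined by $g_1$. If $\tau\le2$, Chebyshev's inequality gives the bound. If $Y_1$ is flat, so does (2.4).

In the remaining case $|\kappa_2|>\tau/4>1/2$, so $\kappa_2$ is positive. Put $Y_2=Y_1-\kappa_2(g_2^2-1)$. On $\Omega$, either $\kappa_2g_2^2\ge\kappa_1/4$ or $Y_2\ge\kappa_1/4$. The first possibility is covered by (2.5). For the second, $\kappa_1g_1^2+\kappa_2g_2^2$ is independent of $Y_2$ and has density at most $1/(2\sqrt{\kappa_1\kappa_2})$. Therefore

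$$
\mathbb P(Y\in J,\ Y_2\ge\kappa_1/4)\le\frac{16\tau^2}{\kappa_1^2}\cdot\frac1{2\sqrt{\kappa_1\kappa_2}}\le\frac{128}{\kappa_1}.\qquad∎
$$

Lemma 2.1 fails when linear terms are allowed, since the parabola $(x,x^2-1)$ stays away from its mean. The following estimate takes its place.

**Lemma 2.4.** *Let $f,q$ be quadratic functions with $\mathbb Eq\ge0$, $\|f\|\le1$ and $\mathbb Ef=-v<0$. Then $\mathbb P(q\ge0,\ f<0)\ge\exp(-C/v^2)$.*

*Proof.* Note that $v\le1$. Centring $q$ can only shrink the event, and so can replacing a constant $q$ by a nonconstant centred one. After rescaling $q$ and adding a coordinate if necessary, we may thus assume

$$
q=U_1,\qquad f=-v+b^TU,\qquad |b|\le1,
$$

for a normalized pair $U$. Let $A_i$ be the matrix of the quadratic part of $U_i$.

*Step 1: bounded shifts.* Let $R\ge1$, and take a $\rho/(20R^2)$-net $\mathcal N$ of the unit circle with at most $CR^2$ points. Let $\Omega_1$ be the event that

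- $|U(X)|$, $|\nabla U_1(X)|$ and $|\nabla U_2(X)|$ are at most $R$, and
- for each $a\in\mathcal N$ there is an $h$ with $|h|\le R$ and $a^TU(X+h)\ge\rho$.

By Markov's inequality, (2.2) and Gaussian concentration, $\Omega_1$ fails with probability at most $6/R^2+CR^2e^{-R^2/4}$. Fix an absolute $R$ with $\mathbb P(\Omega_1)\ge3/4$. On $\Omega_1$ we have $|U(X+h)|\le5R^2$ for $|h|\le R$. Hence

$$
\max_{|h|\le R}a^TU(X+h)\ge3\rho/4\qquad\text{for every unit vector }a. \tag{2.6}
$$

*Step 2: reduction to bounded dimension.* Put $\delta=\rho/(48R^2)$, and write $X=\sqrt{1-\delta^2}\,Y+\delta Y'$ with $Y,Y'$ independent standard Gaussian vectors. Let $E$ be spanned by $\nabla U_1(Y)$, $\nabla U_2(Y)$, and the eigenvectors of $A_1$ and $A_2$ whose eigenvalues exceed $\delta$ in absolute value. This space depends only on $Y$, and $\dim E\le d:=2+\delta^{-2}$. Let $\Pi$ be the orthogonal projection onto $E$. For $|h|\le R$,

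$$
|U_i(X+h)-U_i(X+\Pi h)|\le R\,|\nabla U_i(X)-\nabla U_i(Y)|+2\delta R^2 .
$$

We have $\mathbb E|\nabla U_i(X)-\nabla U_i(Y)|^2\le4\delta^2$. So the event $\Omega_2$ that both gradient differences have norm at most $6\delta$ has probability at least $3/4$. The same is true of $\Omega_3=\{|\Pi Y'|\le2\sqrt d\}$.

We work on $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$, which has probability at least $1/4$. There, projecting $h$ changes $U(X+h)$ by at most $12\delta R^2=\rho/4$. By (2.6), the convex hull of

$$
\{U(X+h):h\in E,\ |h|\le R\}
$$

contains the disc of radius $\rho/2$ about $0$. In particular it contains $(\eta,0)$, where $\eta=\rho v/2$. Thus the functions $p_0(h)=-f(X+h)$ and $p_1(h)=q(X+h)$ both have mean at least $\eta$ under some finitely supported probability measure on $\{h\in E:|h|\le R\}$.

*Step 3: an exceptional ball.* Let $\hat p_0,\hat p_1$ be the quadratic forms on $E\oplus\mathbb R$ with $\hat p_i(h,1)=p_i(h)$. On $\Omega$ their operator norms are at most $C$. The two forms

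$$
\hat p_i(z)-\frac{\eta}{2(1+R^2)}|z|^2
$$

have positive means at the points $z=(h,1)$ just chosen. By Dines' theorem, they are both positive at some unit vector $z_0=(h_0,t_0)$, and we may take $t_0\ge0$.

Consequently $\hat p_0$ and $\hat p_1$ are positive within distance $2c_1v$ of $z_0$, for an absolute $c_1\in(0,1]$. Put $t_1=t_0+c_1v\in[c_1v,2]$. Then $p_0$ and $p_1$ are positive on the ball in $E$ with centre $h_0/t_1$ and radius $c_1v/2$. This centre has norm at most $C/v$.

*Step 4: integration.* Conditionally on $Y$ and $(I-\Pi)Y'$, the vector $\Pi Y'$ is standard Gaussian in $E$. On $\Omega$, the set of its values for which $q(X)>0>f(X)$ contains a ball of radius $cv$ whose centre has norm at most $C/v$. The conditional probability of $\{q>0>f\}$ is therefore at least $(cv)^de^{-C/v^2}$ on $\Omega$. Since $d$ is absolute and $\mathbb P(\Omega)\ge1/4$, the lemma follows. ∎

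By an affine change of variables, (2.1) and Lemma 2.4 hold for every nondegenerate Gaussian measure on $\mathbb R^n$. Lemma 2.2 holds for every such measure that is centred.

## 3. A Farkas Type Theorem for Gaussian Measures

In this section $\mu=\mathbb P$, and $f,q$ are quadratic functions on $\mathbb R^n$ with $q$ positive somewhere. If there is no exact multiplier, we construct a Gaussian measure under which the implication fails on average.

**Lemma 3.1.** *Suppose that $\Delta>0$. There are $s>0$ and $r\ge0$ such that $Z:=rq-sf$ has $\Phi:=\mathbb Ee^Z<\infty$, and the Gaussian measure $d\mathbb P_*=\Phi^{-1}e^Z\,d\mathbb P$ satisfies*

$$
\mathbb E_*f=-1/s,\qquad \m\mathbb{E}_*q\ge0,\qquad r\,\mathbb E_*q=0,\qquad \mathbb E_*Z=1. \tag{3.1}
$$

*Moreover, put $H=\log(e/\Phi)$ and let $\|\cdot\|_*$ be the norm of $L^2(\mathbb P_*)$. Then*

$$
0\le H\le\log(e/\varepsilon),\qquad \|f\|_*\le C(1+H)\|f\|,\qquad \|Z\|_*\le C(1+H). \tag{3.2}
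$$

*Proof.* Minimize $\Psi(s,r)=s^{-1}\mathbb Ee^{rq-sf}$ over $s>0$, $r\ge0$. This function is finite for $r=0$ and small $s$, and it is lower semicontinuous by Fatou's lemma. From $e^t\ge t_+^2/2$, $e^t\ge t_+$ and Jensen's inequality,

$$
\Psi\ge s\Delta^2/2,\qquad s\Psi\ge r\,\mathbb Eq_+-s\,\mathbb E|f|,\qquad s\Psi\ge e^{r\mathbb Eq-s\mathbb Ef}.
$$

On a sublevel set these inequalities successively bound $s$ from above, $r$ from above, and $s$ away from zero. So a minimizer exists.

If $A$ is the matrix of the quadratic part of $rq-sf$, then $\Psi$ is finite exactly when $I-2A\succ0$, and it is smooth there. Hence $\mathbb P_*$ is Gaussian with covariance

$$
\Sigma=(I-2A)^{-1}. \tag{3.3}
$$

The first-order conditions are the first three relations in (3.1), and these imply the fourth.

The relative entropy of $\mathbb P_*$ with respect to $\mathbb P$ is $\mathbb E_*Z-\log\Phi=H$, so $H\ge0$. Since $Z>0$ on $\{q\ge0,f<0\}$, we also have $\Phi\ge\varepsilon$.

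Jensen's inequality gives $\mathbb E_*g\le H+\log\mathbb Ee^g$. With $g=|f|/(6\|f\|)$, and (2.1) applied to both measures,

$$
\|f\|_*\le9\,\mathbb E_*|f|\le54(H+\log2)\|f\|.
$$

Finally, $\mathbb E_*Z_-\le\log(1+\mathbb E_*e^{-Z})=\log(1+e^{H-1})\le1+H$. Thus $\mathbb E_*|Z|\le3+2H$, and (2.1) bounds $\|Z\|_*$. ∎

The multiplier we use is $\xi=r/s$. Since $(f-\xi q)_-=Z_+/s$,

$$
\Delta\le\frac{\Phi}{s}\,\mathbb E_*\big[Z_+e^{-Z}\big],\qquad 
\varepsilon=\Phi\,\mathbb E_*\big[e^{-Z}\mathbf 1_{\{q\ge0,\,f<0\}}\big]. \tag{3.4}
$$

We now compare these two expectations.

**Theorem 3.2.** *In the situation of Lemma 3.1 the following hold.*

*i) If $f$ and $q$ are even, then $\Delta\le C\varepsilon\|f\|_*$.*

*ii) In general, $\log(e/\varepsilon)\le C\|f\|^2/\Delta^2$.*

*Proof.* i) Here $\mathbb P_*$ is centred. By (3.3), $\Sigma^{1/2}A\Sigma^{1/2}=(\Sigma-I)/2$, and the eigenvalues of this matrix exceed $-1/2$. Under $\mathbb P_*$ the variable $Z-1$ is therefore of the type in Lemma 2.3. Put $\sigma=\|Z-1\|_*$. Summing over the events $k\le Z\le k+1$ in (3.4) gives

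$$
\Delta\le\frac{\Phi}{s}\sum_{k\ge0}(k+1)e^{-k}\frac{C}{1+\sigma}\le\frac{C\Phi}{s(1+\sigma)}. \tag{3.5}
$$

Next apply Lemma 2.2 under $\mathbb P_*$, with $u=Z-1$. Note that $s\|f\|_*\ge1$ by (3.1).

- If $r>0$, take $w=sf+1$ and $l=u+w=rq$.
- If $r=0$, then $u=-(sf+1)$. Take $w=l$ to be a positive multiple of $q-\mathbb E_*q$ with norm at most one.

In both cases $w$ is centred and $\|w\|_*\le s\|f\|_*$. In both cases the event in Lemma 2.2 implies $q\ge0$, $f<0$ and $Z\le3/2$. Thus (3.4) gives

$$
\varepsilon\ge\frac{c\,\Phi}{(1+\sigma)\,s\|f\|_*}.
$$

Together with (3.5), this proves i).

ii) Put $v=1/(s\|f\|_*)\in(0,1]$. Lemma 2.4, applied under $\mathbb P_*$ to $f/\|f\|_*$ and $q$, yields

$$
p:=\mathbb P_*(q\ge0,\ f<0)\ge e^{-C/v^2}.
$$

By (2.1), $Z$ exceeds $6\|Z\|_*\log(4/p)$ with $\mathbb P_*$-probability at most $p/2$. From (3.4) and (3.2) we obtain

$$
\log(e/\varepsilon)\le H+\log(2/p)+6\|Z\|_*\log(4/p)\le C(1+H)/v^2 .
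$$

On the other hand, $t_+e^{-t}\le1/e$, so

$$
\Delta\le e^{-H}/s=e^{-H}v\|f\|_*\le C(1+H)e^{-H}v\|f\| .
$$

Therefore $\Delta^2\log(e/\varepsilon)\le C(1+H)^3e^{-2H}\|f\|^2\le C\|f\|^2$. ∎

## 4. Stability of the s-Lemma

The results of the introduction now follow from Theorem 3.2.

*Proof of Theorem 1.2.* The direction of $X$ is uniformly distributed and independent of $|X|$. Passing from the sphere to the Gaussian measure therefore preserves $\varepsilon$ and multiplies $\Delta$ by $\mathbb E|X|^2=n$.

We may assume $\Delta>0$ and apply Lemma 3.1. As $Z$ is a quadratic form, (3.1) and (3.3) give

$$
1=\operatorname{tr}(A\Sigma)=\tfrac12(\operatorname{tr}\Sigma-n).
$$

Thus $\mathbb E_*|X|^2=n+2$. With $M=\max_{|x|=1}|f(x)|$, inequality (2.1) shows that $\|f\|_*\le9(n+2)M$. By Theorem 3.2 i), the spherical quantity $\Delta$ satisfies $n\Delta\le C\varepsilon(n+2)M$. ∎

Since the constants do not depend on $n$, the Gaussian bounds pass to infinite dimensions.

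*Proof of Theorem 1.3.* In finite dimensions, a linear change of variables makes $\mu$ standard. Both claims then follow from Theorem 3.2 and (3.2), the case $\Delta=0$ being trivial.

In general, assume $f\neq0$. Let $(e_j)$ be an orthonormal eigenbasis of the covariance operator of $\mu$, so that the coordinates are independent nondegenerate Gaussians. Let $\pi_n$ project onto the first $n$ coordinates, and put $f_n=f\circ\pi_n$ and $q_n=q\circ\pi_n$. These functions are even if $f$ and $q$ are. They converge to $f$ and $q$ pointwise, and in $L^2(\mu)$ by dominated convergence. In particular, $\int(q_n)_+\,d\mu\to\int q_+\,d\mu>0$.

We claim that $\mu\{f=0\}=0$. This is clear if $f$ is constant. Otherwise some partial derivative $\partial_jf$ is a nonzero affine function, and so is nonzero almost everywhere. Then $f$ has at most two zeros on almost every line parallel to $e_j$, which proves the claim.

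By Fatou's lemma, the numbers $\varepsilon_n=\mu\{q_n\ge0,f_n<0\}$ therefore satisfy

$$
\limsup_n\varepsilon_n\le\mu\{q\ge0,\ f\le0\}=\varepsilon .
$$

For large $n$, let $\xi_n$ be an optimal multiplier for $(f_n,q_n)$. The sequence $(\xi_n)$ is bounded by (1.1). Both rate functions are continuous and increasing on $[0,1]$, so the finite-dimensional bounds pass to the limit along a convergent subsequence. ∎

It remains to show that the rates are optimal.

**Proposition 4.1.** *For each of the bounds in Theorems 1.2, 1.3 i) and 1.3 ii), there are admissible pairs $(f,q)$ in dimension at most two, with $\varepsilon>0$ arbitrarily small, for which the reverse inequality holds with $C$ replaced by a positive absolute constant.*

*Proof.* In each example below the norm of $f$ stays bounded. For $\theta$ uniform on the circle and $0\le t\le1$, we use

$$
\mathbb P(0\le\cos2\theta<t)=\pi^{-1}\arcsin t\le t/2. \tag{4.1}
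$$

On the unit circle, take $q=x_1^2-x_2^2$ and $f=q-t|x|^2$ with small $t>0$. Then $0<\varepsilon\le t/2$. Every function $f-\xi q$ has mean $-t$, so $\Delta\ge t$.

For the standard Gaussian measure on $\mathbb R^2$ and $L\ge2$, take

$$
q=x_1^2-x_2^2,\qquad u=|x|^2/L-1,\qquad f=q-u .
$$

Conditionally on $|X|$, the function $q$ has mean zero. Jensen's inequality gives

$$
\Delta\ge\mathbb Eu_+=2L^{-1}e^{-L/2}.
$$

Since $|x|^2>L$ wherever $u>0$, (4.1) gives

$$
0<\varepsilon=\mathbb P(0\le q<u)\le\frac{\mathbb Eu_+}{2L}=L^{-2}e^{-L/2}.
$$

Hence $\Delta\ge c\,\varepsilon\log(e/\varepsilon)$.

For the standard Gaussian measure on $\mathbb R$ and $R\ge1$, take $q=x$ and $f=x-x^2/R$. The exceptional set is $(R,\infty)$, so $0<\varepsilon\le e^{-R^2/2}$. Every function $f-\xi q$ has mean $-1/R$. Hence $\Delta\ge1/R\ge c/\sqrt{\log(e/\varepsilon)}$. ∎

The easy direction of Theorem 1.1 is stable too. For Gaussian measure on $\mathbb R^n$ and $f\ne0$, the Carbery–Wright inequality [7] states that $\mathbb P(|f|\le t)\le C(t/\|f\|)^{1/2}$. Markov's inequality gives $\mathbb P(q\ge0,\ f<-t)\le\Delta/t$. Optimizing over $t$ yields $\varepsilon\le C(\Delta/\|f\|)^{1/3}$.

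The restriction to one constraint cannot be dropped for constant multipliers. The function $x_1x_2$ is nonnegative where $x_1\ge0$ and $x_2\ge0$, yet no function $x_1x_2-\xi_1x_1-\xi_2x_2$ is nonnegative on $\mathbb R^2$.
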